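\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cg}{\gamma}
\newcommand{\cH}{\mathcal{H}}

\title{Half-Space Separation of Points from Closed Sets:\\
$S_3$-Graphs Can Be Recognized in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected graph is an $S_3$-graph if every geodesically closed set can be
separated by a half-space from every vertex outside it. Chepoi asked whether
this property can be expressed by a condition on a fixed number of vertices,
and how hard it is to decide. He expected a negative answer and an intractable
problem. For unweighted graphs we prove the opposite. It suffices to separate
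the closures of three vertices, and $S_3$-graphs with $n$ vertices and $m$
edges can be recognized in $O(n^4m)$ time. We also determine their semispaces.
These results follow from a structure theorem: in an $S_3$-graph, the majority
vote of three half-spaces that cut an edge in the same direction is again a
half-space. Two negative results mark the limits. Recognition becomes
coNP-complete if the edges have lengths $2$ and $3$, and the weaker axiom $S_2$
is NP-complete to decide for unweighted graphs.
\end{abstract}

\section{Introduction}
This paper is about the following decision problem. We are given a connected
graph, in which a vertex set is \emph{closed} if it contains all shortest paths
between its elements, and a \emph{half-space} if both it and its complement are
closed. The task is to decide whether \emph{every closed set is an intersection
of half-spaces}. This is the separation axiom $S_3$ of abstract
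convexity~\cite{Vel93}, and the graphs satisfying it are the
\emph{$S_3$-graphs}. In learning terms, the axiom says that a sample with one
negative example has a consistent half-space unless that example lies in the
closure of the positive ones.

Seiffarth, Horv\'ath, and Wrobel~\cite{SHW} studied the same question for the
stronger \emph{Kakutani} axiom $S_4$, under which any two disjoint closed sets
are separable. They proved that deciding $S_4$ takes exponentially many closure
operator calls in general. For graphs it takes polynomial time, because $S_4$
is then equivalent to the Pasch axiom, a condition on five
vertices~\cite{Chepoi94}. No counterpart of the Pasch axiom has been available
for $S_3$. Chepoi~\cite[Questions~1--3]{Chepoi24} asked, both for graphs and
for closure systems generated by the closures of pairs,
\begin{enumerate}[label=(Q\arabic*)]
\item whether $S_3$ can be characterized using a fixed number of points,
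\item what the complexity of deciding $S_3$ is, and
\item how to describe the \emph{semispaces}, i.e., the maximal closed sets
avoiding a point.
\end{enumerate}
He expected that, already for graphs, there is no such characterization and
the decision problem is intractable~\cite[Remark~4]{Chepoi24}.

We first confirm this expectation for \emph{weighted} graphs. With edge lengths
$2$ and $3$, deciding $S_3$ is coNP-complete (Thm.~\ref{thm:weighted}).

Our main result is that \emph{unweighted} graphs behave in the opposite way.
Such a graph is an $S_3$-graph as soon as the closure of any \emph{three}
vertices can be separated from each vertex outside it, and three cannot be
replaced by two. Equivalently, two explicit conditions on at most seven
vertices must hold (Thm.~\ref{thm:characterization}). They can be tested in
$O(n^4m)$ time (Thm.~\ref{thm:recognition}). This settles (Q1) and (Q2) for
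graphs. For $S_3$-graphs we also answer (Q3): the semispaces are the maximal
cliques of $2m$ auxiliary graphs, so they can be listed in output-polynomial
time (Corollary~\ref{cor:semispaces}).

The reason is a structural property of half-spaces. Fix an edge $uv$ of an
$S_3$-graph and consider the half-spaces that contain $u$ but not $v$. We prove
that this family is closed under \emph{majority votes} of three members, i.e.,
it is a median algebra (Thm.~\ref{thm:majority}). Hence, once a cut edge is
known, any inconsistency of a labeled sample is caused by two further examples.
The proof is a descent on the perimeter of a counterexample. It uses only a
weak consequence of $S_3$ and assumes nothing about the cycles of the graph.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim}
introduces the notation. Section~\ref{sec:point} relates $S_3$ to the greedy
algorithm of~\cite{SHW} and treats weighted graphs. We prove the structure
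theorem in Section~\ref{sec:majority} and apply it to $S_3$-graphs in
Section~\ref{sec:S3}. Section~\ref{sec:conclusion} lists open problems.

\section{Related Work}\label{sec:related}
The axioms $S_2$, $S_3$, and $S_4$ are treated in the monograph~\cite{Vel93}.
Polynomial tests for $S_3$ were known for special graph classes. The bipartite
$S_3$-graphs are the isometric subgraphs of hypercubes
(see~\cite{Djokovic73,Bandelt89}). Chepoi~\cite{Chepoi24} characterized the
meshed $S_3$-graphs by five forbidden subgraphs, and he described and
enumerated the semispaces of the $S_3$-graphs that satisfy the triangle
condition. He also characterized arbitrary $S_3$-graphs, by the convexity of
certain shadows. That characterization ranges over vertex sets of unbounded
size and gives no polynomial test. The class is large: besides all Kakutani
graphs, it contains the basis graphs of matroids and several families of planar
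graphs~\cite{Chepoi24}.

Deciding whether two given vertex sets are half-space separable is
NP-complete~\cite{SHW}. The idea of studying the half-spaces through a fixed
edge comes from work on tractable cases of this problem. For the convexity of
\emph{induced} paths, separation is polynomial~\cite{BCET,Chepoi24,ENV}, and
the half-spaces through an edge are the models of a 2-CNF
formula~\cite{BCET,Chepoi24}. Nair~\cite{Nair26} obtained such formulas for
shortest paths in weakly bridged graphs, pseudo-modular graphs, and matroid
basis graphs. Since the models of a 2-CNF formula are closed under majority,
these are the closest predecessors of Thm.~\ref{thm:majority}. Nair's proofs
rely on the triangle condition, which fails for as simple an $S_3$-graph as the
five-cycle. The passage from majority closure to constraints on pairs is
classical~\cite{BakerPixley75}.

\section{Preliminaries}\label{sec:prelim}
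All graphs $G=(V,E)$ are finite, simple, and connected, with $n=|V|\ge 2$ and
$m=|E|$. They are unweighted unless we say otherwise.

\paragraph{Closure Systems over Graphs}
Let $d$ be the shortest path distance. The \emph{interval} between $x$ and $y$
is $I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}$. A set $C\subseteq V$ is \emph{closed}
if $I(x,y)\subseteq C$ for all $x,y\in C$. The smallest closed superset of $A$
is denoted by $\cg(A)$. It can be computed in $O(nm)$ time, with one
breadth-first search for each of its vertices (cf.~\cite{Dourado09}).

\paragraph{Separation}
A \emph{half-space} is a closed set $H$ whose complement $H^c$ is closed. Sets
$A$ and $B$ are \emph{separable} if $A\subseteq H$ and $B\subseteq H^c$ for
some half-space $H$. Axiom $S_2$ requires any two distinct vertices to be
separable. Axiom $S_3$ requires $C$ and $\{w\}$ to be separable whenever $C$ is
closed and $w\notin C$. A \emph{semispace} is a set that is, for some vertex
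$w$, maximal among the closed sets avoiding $w$. Thus $S_3$ holds if and only
if every semispace is a half-space. The same definitions apply to graphs with
positive edge lengths.

\paragraph{Half-Spaces Through an Edge}
For adjacent vertices $u,v$, let $\cH(u,v)$ be the family of half-spaces that
contain $u$ but not $v$, and put
\[
W(u,v)=\{x: d(x,u)<d(x,v)\},\qquad D(uv)=\{x: d(x,u)=d(x,v)\}.
\]
The sets $W(u,v)$, $W(v,u)$, and $D(uv)$ partition $V$. Since all edges have
length one, $x\in W(u,v)$ if and only if $u\in I(x,v)$. Two vertices are
\emph{$uv$-equivalent} if no member of $\cH(u,v)$ contains exactly one of them.
The following facts hold in every graph.

\begin{lemma}\label{lm:basic}
Let $uv$ be an edge.
\begin{enumerate}[label=(\alph*)]
\item Every $H\in\cH(u,v)$ contains $W(u,v)$ and avoids $W(v,u)$. In
particular, a vertex on which two members of $\cH(u,v)$ disagree lies in
$D(uv)$.
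\item Let $x\in D(uv)$ and $z\in I(x,u)\setminus W(u,v)$. Then
$z\in D(uv)\cap I(x,v)$, and $z$ is $uv$-equivalent to $x$.
\item For every $x\in D(uv)$ there is a vertex $x'\in I(x,u)\cap I(x,v)$ with a
neighbor in $W(u,v)\cap I(x',u)$ and a neighbor in $W(v,u)\cap I(x',v)$. It
lies in $D(uv)$ and is $uv$-equivalent to $x$. We call it an \emph{apex of $x$
over $uv$}.
\item If $p,q\in D(uv)$ are adjacent and not $uv$-equivalent, then
$u,v\in D(pq)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $x\in W(u,v)\setminus H$, then $u\in I(x,v)\subseteq H^c$, which is
false. The claim for $W(v,u)$ is symmetric.

(b) We have $d(z,v)\le d(z,u)=d(x,v)-d(x,z)$, and the triangle inequality
forces equality. So $z\in D(uv)\cap I(x,v)$. Let $H\in\cH(u,v)$. If $x\in H$,
then $z\in I(x,u)\subseteq H$. Otherwise $z\in I(x,v)\subseteq H^c$.

(c) Take $x'\in I(x,u)\cap I(x,v)$ as far from $x$ as possible. It lies in
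$D(uv)$, so it differs from $u$ and $v$, and it is $uv$-equivalent to $x$
by~(b). The next vertex on a shortest path from $x'$ to $u$ lies in
$I(x,u)\setminus I(x,v)$, hence in $W(u,v)$ by~(b). The same argument applies
to $v$.

(d) Let $H\in\cH(u,v)$ contain, say, $p$ but not $q$. By (a) for the edge $pq$,
we get $d(u,p)\le d(u,q)=d(v,q)\le d(v,p)=d(u,p)$.
\end{proof}

\section{Separating a Point from a Closed Set}\label{sec:point}
We study the following problem.
\begin{description}
\item[\sc $S_3$ Problem:] \emph{Given} a graph $G$, \emph{decide} whether its
closed sets satisfy $S_3$.
\end{description}
The axiom has an algorithmic meaning. On input $A,B$ with disjoint closures,
the greedy algorithm of~\cite{SHW} starts from $H_1=\cg(A)$ and $H_2=\cg(B)$
and visits the uncovered vertices $x$ in an arbitrary order. It replaces $H_1$
by $\cg(H_1\cup\{x\})$ if this set avoids $H_2$. Failing that, it replaces
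$H_2$ by $\cg(H_2\cup\{x\})$ if this set avoids $H_1$. The output is a
partition for all such inputs exactly when $S_4$ holds~\cite{SHW}. Restricting
$B$ to singletons gives $S_3$.

\begin{Proposition}\label{pr:greedy}
Axiom $S_3$ holds if and only if the greedy algorithm returns a partition of
$V$ for all $A\neq\emptyset$ and $B=\{w\}$ with $w\notin\cg(A)$.
\end{Proposition}
\begin{proof}
The ``if'' direction is clear. Assume $S_3$, and call a half-space \emph{good}
if it contains the current $H_1$ but not $w$. Good half-spaces always exist. We
maintain the invariant that all of them avoid $H_2$. If
$w\notin\cg(H_1\cup\{x\})$, then some good half-space contains $x$, so $x$ is
added to $H_1$. Otherwise all good half-spaces avoid $x$, and hence
$\cg(H_2\cup\{x\})$, so $x$ is added to $H_2$. In both cases $x$ is covered and
the invariant is preserved.
\end{proof}

The Pasch axiom decides $S_4$ in polynomial time for weighted graphs as
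well~\cite{Chepoi94}. For $S_3$, edge lengths make the problem hard.

\begin{Theorem}\label{thm:weighted}
The $S_3$ problem is coNP-complete for graphs with edge lengths $2$ and $3$.
\end{Theorem}
\begin{proof}
A semispace with a non-closed complement certifies that $S_3$ fails, and it can
be checked in polynomial time. For hardness, take a CNF formula with $k\ge2$
non-empty clauses, none containing complementary literals. Let $L_i$ be the set
of literal occurrences in clause $i$, and let $L$ be the disjoint union of the
$L_i$. The vertex set is $L\cup\{z_0,\dots,z_k,b,b',q\}$.

The edges of length $2$ join $z_{i-1}$ to all of $L_i\cup\{z_i\}$ for
$1\le i\le k$, join $z_0$ to all of $L\cup\{b,b'\}$, and join $q$ to $z_k$ and
$b$. All other pairs are edges of length $3$, except for the pairs on the
left-hand sides of the following rules, which are non-adjacent:
\begin{align*}
z_i,s&\to z_{i-1}\quad(s\in L_i), &
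s,s'&\to z_0\quad(s,s'\in L\text{ complementary}),\\
b,b'&\to z_0, & z_k,b&\to q .
\end{align*}
Every edge is the only shortest path between its ends. Each non-adjacent pair
has exactly one shortest path. It has length $4$, and its middle vertex is the
conclusion of the rule. So the closed sets are the sets closed under the rules.

Suppose that the formula is satisfiable, and pick a true occurrence
$s_i\in L_i$ for each $i$. The set $C=\{s_1,\dots,s_k,b',q\}$ is closed. A
half-space containing $C$ but not $z_0$ must avoid $z_1,\dots,z_k$ and $b$, and
hence also $q$. This is impossible, so $S_3$ fails.

For the converse, let $C$ be closed and $w\notin C$. We show that
\begin{equation}\label{eq:sep}
\text{$C$ and $\{w\}$ are separable unless $w=z_0$ and $C$ meets every $L_i$.}
\end{equation}
This suffices, since a closed set that avoids $z_0$ and meets every $L_i$
yields a satisfying assignment.
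\begin{itemize}
\item If $w$ is the conclusion of no rule, then $\{w\}$ is a half-space.
\item If $w=q$, then $C$ avoids some $t\in\{z_k,b\}$, and $\{q,t\}$ is a
half-space.
\item If $w=z_i$ with $1\le i<k$, let $j$ be maximal with
$z_i,\dots,z_j\notin C$, and put $L_{k+1}=\emptyset$. The set
$\{z_i,\dots,z_j\}\cup L_{j+1}$ avoids $C$. It contains no non-adjacent pair,
and it contains a premise of every rule whose conclusion it contains. So it is
a half-space.
\item If $w=z_0$ and $C\cap L_i=\emptyset$, then $C\cup\{z_i,\dots,z_k,q\}$ is
closed. Extend it to a maximal closed set $H$ avoiding $z_0$. By maximality,
$z_{j-1}\in H$ implies $z_j\in H$. As $z_k\in H$, every rule with its
conclusion in $H$ has a premise in $H$. So $H^c$ is closed.\qedhere
\end{itemize}
\end{proof}

\begin{remark}\label{rm:unbounded}
For a satisfiable formula, the graph above violates $S_3$. Yet by
(\ref{eq:sep}), every set of fewer than $k$ vertices is separable from every
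vertex outside its closure, since taking the closure adds no element of $L$.
For weighted graphs it is therefore not enough to test sets of bounded size.
\end{remark}

\section{Majority Votes of Half-Spaces}\label{sec:majority}
We return to unweighted graphs. By Lemma~\ref{lm:basic}(a), a half-space
cutting an edge $uv$ has no freedom outside $D(uv)$. Call $G$ \emph{locally
separable} if each vertex of $D(uv)$ can indeed be put on either side: for all
adjacent $u,v$ and all $x\in D(uv)$, some member of $\cH(u,v)$ contains $x$.
Exchanging $u$ and $v$ and taking complements shows that some member of
$\cH(u,v)$ then avoids $x$. We will see in Section~\ref{sec:S3} that all
$S_3$-graphs are locally separable.

The \emph{majority} of three sets consists of the elements lying in at least
two of them.

\begin{Theorem}\label{thm:majority}
Let $uv$ be an edge of a locally separable graph. Then the majority of any
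three members of $\cH(u,v)$ belongs to $\cH(u,v)$.
\end{Theorem}

Some assumption on the graph is needed.

\begin{Example}
Take a clique on $\{u,v,p,q,y\}$, a path $p'q'y'$, and the edges $pp'$, $qq'$,
$yy'$. The sets $V\setminus\{v\}$, $\{u,p,p'\}$, and $\{u,y,y'\}$ belong to
$\cH(u,v)$. Their majority contains $p'$ and $y'$ but not $q'$, so it is not
closed.
\end{Example}

We exclude this pattern. An \emph{obstruction} is a tuple $(u,v;p,q,y)$, where
$uv$ is an edge and $q\in I(p,y)$, for which there are \emph{witnesses}
$H_1,H_2,H_3\in\cH(u,v)$ with
\[
\{p,q,y\}\subseteq H_1,\qquad H_2\cap\{p,q,y\}=\{p\},\qquad
H_3\cap\{p,q,y\}=\{y\}.
\]
We always list witnesses in this order. The \emph{perimeter} of the obstruction
is
\[
d(u,p)+d(p,y)+d(y,u).
\]
By Lemma~\ref{lm:basic}(a) we have $p,q,y\in D(uv)$, so the perimeter may be
measured from $v$ instead of $u$.

\begin{lemma}\label{lm:obstruction}
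A locally separable graph has no obstruction.
\end{lemma}
\begin{proof}
Suppose otherwise, and let $\lambda$ be the smallest perimeter of an
obstruction, taken over all edges in both directions. We use
Lemma~\ref{lm:basic}(a) without further mention.

Call an obstruction $(u,v;p,q,y)$ \emph{tight} if its perimeter is $\lambda$
and $p,q$ are adjacent. Tight obstructions exist. Indeed, start from any
obstruction of perimeter $\lambda$, and let $p_0q_0$ be the edge by which a
shortest path from $p$ to $q$ leaves $H_2$. Both ends lie in
$I(p,q)\subseteq H_1\setminus H_3$, so $(u,v;p_0,q_0,y)$ is an obstruction. By
the triangle inequality, its perimeter is at most $\lambda$.

Fix an arbitrary tight obstruction $(u,v;p,q,y)$ with witnesses $H_1,H_2,H_3$.
Then $y\in W(q,p)$ and $H_2\in\cH(p,q)$. Lemma~\ref{lm:basic}(d) gives
$u,v\in D(pq)$. Hence
\begin{equation}\label{eq:short}
d(u,q)+d(q,y)+d(y,u)=\lambda-1 .
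\end{equation}

\medskip\noindent\emph{Step 1: A second edge cut by $H_2$ and $H_3$.}
Let $a$ be an apex of $u$ over $pq$, and let $b$ be a neighbor of $a$ in
$W(q,p)\cap I(a,q)$. Thus $u,a,b,q$ lie in this order on a shortest path, with
$a\in H_2$ and $b\notin H_2$. Apply Lemma~\ref{lm:basic}(b) to the edge $uv$
and the vertex $q$. Since $H_2$ contains $a$ but not $q$, we get $a\in W(u,v)$.
Since $b\notin W(u,v)$, the vertex $b$ lies in $D(uv)$ and is $uv$-equivalent
to $q$. In particular, $b\in H_1$ and $H_2,H_3\in\cH(a,b)$. As $a$ is
$pq$-equivalent to $u$,
\begin{equation}\label{eq:transfer}
\text{every $K\in\cH(p,q)$ with $u\in K$ belongs to $\cH(a,b)$.}
\end{equation}
Moreover, $d(v,a)=d(u,a)+1=d(u,b)=d(v,b)$. Using $d(y,b)\le d(y,q)+d(q,b)$ and
(\ref{eq:short}), we obtain
\begin{equation}\label{eq:descent}
d(b,v)+d(v,y)+d(y,b)\le\lambda-1 .
\end{equation}
By the minimality of $\lambda$,
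\begin{equation}\label{eq:none}
\text{no tuple $(a,b;v,x,y)$ or $(b,a;v,x,y)$ with $x\in V$ is an obstruction.}
\end{equation}

\medskip\noindent\emph{Step 2: Every member of $\cH(u,v)$ that contains $q$
contains $p$.}
Let $y'$ be an apex of $y$ over $uv$, and let $r$ be a neighbor of $y'$ in
$W(v,u)\cap I(y',v)$. Like $y$, the vertex $y'$ lies in $H_1\cap H_3$ and not
in $H_2$. In particular, $y'\notin W(p,q)$.

Suppose that $y'\in D(pq)$. Local separability gives $K\in\cH(p,q)$ with
$y'\in K$. Since $y\notin K$ and $y'\in I(y,u)\cap I(y,v)$, both $u$ and $v$
lie in $K$. By (\ref{eq:transfer}), $K\in\cH(a,b)$. Then $(b,a;v,y',y)$ is an
obstruction with witnesses $H_2^c,H_3^c,K^c$, contrary to (\ref{eq:none}).

So $y'\in W(q,p)$. The half-spaces $H_1$ and $H_3$ belong to $\cH(y',r)$ and
disagree on both $p$ and $q$. Thus $p,q\in D(y'r)$, and therefore
\begin{equation}\label{eq:r}
r\in W(q,p).
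\end{equation}
A member of $\cH(u,v)$ avoids $r$. If it also avoids $p$, then it avoids
$q\in I(p,r)$. This proves Step~2, for every tight obstruction.

\medskip\noindent\emph{Step 3: Every member of $\cH(u,v)$ that contains $q$
contains $y$.}
Suppose that $H_4\in\cH(u,v)$ contains $q$ but not $y$. On a shortest path from
$q$ to $y$, let $st$ be the edge with $s\in H_4$ and $t\notin H_4$. Both $s$
and $t$ lie in $I(q,y)\subseteq H_1\setminus H_2$. There are three cases.
\begin{itemize}
\item If $t\notin H_3$, then $s\in I(q,t)$ is not in $H_3$ either. So
$(u,v;s,t,y)$ is an obstruction with witnesses $H_1,H_4,H_3$. By
(\ref{eq:short}) and the triangle inequality, its perimeter is at most
$\lambda-1$.
\item If $s\in H_3$, then $(v,u;q,s,y)$ is an obstruction with witnesses
$H_2^c,H_3^c,H_4^c$. By (\ref{eq:short}), its perimeter is $\lambda-1$.
\item If $t\in H_3$ and $s\notin H_3$, then $(u,v;t,s,p)$ is an obstruction
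with witnesses $H_1,H_3,H_2$. As $t\in I(p,y)$, its perimeter is at most
$\lambda$, so it is tight. But $H_4$ contains $s$ and not $t$, contrary to
Step~2 for this obstruction.
\end{itemize}
Each case is impossible, which proves Step~3.

\medskip\noindent\emph{Step 4: The contradiction.}
The half-spaces $H_2$ and $H_3$ disagree on $y$, so $y\in D(ab)$. Let $z$ be an
apex of $y$ over $ab$, and let $c$ be a neighbor of $z$ in $W(b,a)\cap I(z,b)$.
Then $y,z,c,b$ lie in this order on a shortest path, so $y\in W(z,c)$ and
$b\in W(c,z)$. We have
\[
z\in H_3\setminus H_2,\qquad c\notin H_2\cup H_3,\qquad
z,c\in I(y,b)\subseteq H_1 .
\]
Hence $z,c\in D(uv)$ and $H_3\in\cH(z,c)$. By Lemma~\ref{lm:basic}(d),
$u,v\in D(zc)$. Local separability gives $J,J'\in\cH(z,c)$ with $v\in J$ and
$u\notin J'$.

No member of $\cH(z,c)$ contains $v$ and avoids $u$. Otherwise its complement
would be a member of $\cH(u,v)$ that avoids $y$ and contains $b$, hence also
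$q$, contrary to Step~3. Consequently, $u,v\in J$ and $u,v\notin J'$. As
$a\in I(u,b)$ and $b\notin J'$, we also have $a\notin J'$.

Suppose first that $a\notin J$. Since $u\in I(a,v)$, the tuple $(c,z;a,u,v)$ is
an obstruction with witnesses $(J')^c,J^c,H_3^c$. Measured from $z$, its
perimeter is
\begin{align*}
d(z,a)+d(a,v)+d(v,z)&=d(z,b)+d(b,v)+d(v,z)\\
&\le d(b,v)+d(v,y)+d(y,z)+d(z,b)\\
&=d(b,v)+d(v,y)+d(y,b).
\end{align*}
By (\ref{eq:descent}) this is less than $\lambda$, a contradiction.

So $a\in J$, and therefore $J\in\cH(a,b)$. The half-space $J$ contains $v$ and
$y$, and hence the vertex $r\in I(v,y)$ of Step~2. Since $v\in D(pq)$, local
separability gives $K\in\cH(p,q)$ with $v\in K$. Then $u\in K$, as otherwise
$K^c$ would contradict Step~2. By (\ref{eq:transfer}), $K\in\cH(a,b)$. It
avoids $y$, and by (\ref{eq:r}) it avoids $r$. Finally, $H_3$ contains $y$ but
neither $v$ nor $r$. Thus $(a,b;v,r,y)$ is an obstruction with witnesses
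$J,K,H_3$, contrary to (\ref{eq:none}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Let $M$ be the majority of $H_1,H_2,H_3\in\cH(u,v)$. Then $u\in M$ and
$v\notin M$. Suppose that $p,y\in M$ and $q\in I(p,y)\setminus M$. One of the
three half-spaces, say $H_1$, contains both $p$ and $y$, and hence $q$. The
other two then avoid $q$, so neither contains both $p$ and $y$. As $p,y\in M$,
one of them contains $p$ and the other $y$. So $(u,v;p,q,y)$ is an obstruction,
contrary to Lemma~\ref{lm:obstruction}. Hence $M$ is closed. The same argument
applies to $M^c$, which is the majority of $H_1^c,H_2^c,H_3^c\in\cH(v,u)$.
\end{proof}

The standard induction of~\cite{BakerPixley75} turns Thm.~\ref{thm:majority}
into a statement about samples.

\begin{Corollary}\label{cor:pairs}
Let $A,B$ be disjoint vertex sets of a locally separable graph, and let
$u\in A$ and $v\in B$ be adjacent. Then $A$ and $B$ are separable if and only
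if $A\cap\{u,v,x,y\}$ and $B\cap\{u,v,x,y\}$ are separable for all
$x,y\in A\cup B$.
\end{Corollary}
\begin{proof}
Necessity is clear. For sufficiency we use induction on the size of
$X=(A\cup B)\setminus\{u,v\}$. The case $|X|\le2$ is the assumption. Otherwise
choose distinct $x_1,x_2,x_3\in X$. By induction, there are $H_i\in\cH(u,v)$
that classify $X\setminus\{x_i\}$ correctly. Their majority classifies all of
$X$ correctly.
\end{proof}

\section{$S_3$-Graphs}\label{sec:S3}

\subsection{A Characterization by Seven Vertices}
To apply Thm.~\ref{thm:majority}, we need intervals to be closed. This is a
known property of $S_3$-graphs (cf.~\cite{Chepoi24}). We use it under a weaker
hypothesis and give the short proof in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lm:intervals}
Suppose that $\{u,x\}$ and $\{v\}$ are separable whenever $u,v$ are adjacent
and $v\notin\cg(\{u,x\})$. Then all intervals are closed and $G$ is locally
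separable.
\end{lemma}

Fix an ordered pair $(u,v)$ of adjacent vertices. For $x,y\in V$ write
\[
x\approx y\quad\text{if}\quad v\notin\cg(\{u,x,y\}).
\]
Note that $x\approx y$ implies $x\approx x$, and that $x\approx x$ is
equivalent to $x\approx u$. A set $S$ is \emph{$(u,v)$-compatible} if
$x\approx y$ for all, not necessarily distinct, $x,y\in S$. These sets are the
cliques of the graph $\Gamma(u,v)$ that $\approx$ induces on
$\{x:x\approx x\}$. Every closed set containing $u$ but not $v$ is
$(u,v)$-compatible.

\begin{Theorem}\label{thm:characterization}
For a connected unweighted graph $G$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $G$ is an $S_3$-graph.
\item The sets $\{u,x,y\}$ and $\{v\}$ are separable whenever $u,v$ are
adjacent and $v\notin\cg(\{u,x,y\})$.
\item For every ordered pair $(u,v)$ of adjacent vertices and all
$p,q,y,a,b\in V$ with $q\in I(p,y)$:
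\begin{enumerate}[label=(\Alph*)]
\item if $\{p,y,a\}$ is $(u,v)$-compatible, then $q\approx a$;
\item if $\{q,a,b\}$ is $(u,v)$-compatible, then $p\approx a$ or $y\approx b$.
\end{enumerate}
\item For every ordered pair $(u,v)$ of adjacent vertices, all maximal
$(u,v)$-compatible sets belong to $\cH(u,v)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The implication (i)$\implies$(ii) is trivial.

(ii)$\implies$(iii). By Lemma~\ref{lm:intervals}, $G$ is locally separable. Let
$\{x_1,x_2,x_3\}$ be $(u,v)$-compatible. By (ii), each of the three pairs
$\{x_i,x_j\}$ lies in a member of $\cH(u,v)$. The majority $H$ of these three
half-spaces contains $x_1,x_2,x_3$, and $H\in\cH(u,v)$ by
Thm.~\ref{thm:majority}. In particular, $H$ is $(u,v)$-compatible. For (A),
apply this to $\{p,y,a\}$. Then $q\in H$, so $q\approx a$. For (B), apply it to
$\{q,a,b\}$. As $H^c$ is closed, $H$ contains $p$ or $y$, so $p\approx a$ or
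$y\approx b$.

(iii)$\implies$(iv). Let $S$ be a maximal $(u,v)$-compatible set. Then $u\in S$
and $v\notin S$. By maximality, a vertex $x$ lies in $S$ if and only if
$x\approx a$ for all $a\in S$. Let $q\in I(p,y)$. If $p,y\in S$, then (A) gives
$q\in S$. If $p,y\notin S$, choose $a,b\in S$ with $p\not\approx a$ and
$y\not\approx b$. Then (B) gives $q\notin S$. So $S$ and $S^c$ are closed.

(iv)$\implies$(i). Let $C$ be closed and $w\notin C$. We may assume that
$C\ne\emptyset$. Take $u\in C$ closest to $w$, and let $v$ be the next vertex
on a shortest path from $u$ to $w$. Then $v\notin C$, so $C$ extends to a
maximal $(u,v)$-compatible set $S$. By (iv), $S\in\cH(u,v)$. Since
$w\in W(v,u)$, we have $w\notin S$.
\end{proof}

The three vertices in (ii) cannot be replaced by two.

\begin{Example}
Take a clique on $\{a,b,c,e\}$, a vertex $s$ adjacent to $b,c,e$, and a vertex
$t$ adjacent to $a,b$. The sets
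\[
\{s\},\ \{t\},\ \{a,t\},\ \{c,s\},\ \{e,s\},\ \{a,b,t\},\ \{b,s,t\}
\]
and their complements are half-spaces, and the closure of any two vertices is
an intersection of some of them. But no half-space $H$ contains the triangle
$\{b,c,s\}$ and avoids $e$. Indeed, $e\in I(a,s)$ would force $a\notin H$, and
$b\in I(t,e)$ would force $t\in H$, whereas $a\in I(t,c)$.
\end{Example}

\subsection{Recognition and Semispaces}
Condition (iii) does not mention half-spaces, so it can be tested directly.

\begin{Theorem}\label{thm:recognition}
For connected unweighted graphs, the $S_3$ problem can be solved in $O(n^4m)$
time.
\end{Theorem}
\begin{proof}
Compute all distances and the closures of all sets of at most three vertices.
This takes $O(n^3)$ closure computations and $O(n^4m)$ time. Afterwards,
$\approx$ and membership in an interval can be evaluated in constant time.

Fix one of the $2m$ ordered pairs $(u,v)$. Condition (A) has four free
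vertices and is checked in $O(n^4)$ time. For (B), first mark each triple
$(p,q,b)$ for which there is an $a$ such that $\{q,a,b\}$ is $(u,v)$-compatible
and $p\not\approx a$. Then (B) fails if and only if there are a marked triple
$(p,q,b)$ and a vertex $y$ with $q\in I(p,y)$ and $y\not\approx b$. Both stages
take $O(n^4)$ time. Correctness follows from
Thm.~\ref{thm:characterization}.
\end{proof}

By Proposition~\ref{pr:greedy}, this also decides whether the greedy algorithm
finds a half-space separation of every set from every vertex outside its
closure. We next describe the semispaces, which form the smallest family
generating all closed sets by intersection.

\begin{Corollary}\label{cor:semispaces}
The semispaces of an unweighted $S_3$-graph are exactly the maximal cliques of
the $2m$ graphs $\Gamma(u,v)$. They can be listed in time polynomial in $n$ and
their number.
\end{Corollary}
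\begin{proof}
A maximal clique of $\Gamma(u,v)$ belongs to $\cH(u,v)$ by
Thm.~\ref{thm:characterization}. Each of its closed supersets avoiding $v$ is
again a clique, so it is a semispace. Conversely, let $C$ be a maximal closed
set avoiding $w$. It is non-empty, as $n\ge2$. The proof of
(iv)$\implies$(i) gives a maximal clique $S\supseteq C$ of some $\Gamma(u,v)$
that is closed and avoids $w$. Hence $C=S$. The maximal cliques of a graph can
be listed in polynomial time per clique~\cite{Tsukiyama77}, and each semispace
is found at most $2m$ times.
\end{proof}

Thus both $S_4$ and $S_3$ are tractable for unweighted graphs. This does not
extend to the next weaker axiom. The proof is given in
Appendix~\ref{app:proofs}.

\begin{Theorem}\label{thm:S2}
It is NP-complete to decide whether a connected unweighted graph satisfies
$S_2$.
\end{Theorem}

\section{Concluding Remarks}\label{sec:conclusion}
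The Pasch axiom characterizes $S_4$ in every closure system generated by the
closures of pairs~\cite{Chepoi94}. By Remark~\ref{rm:unbounded}, our
characterization of $S_3$ has no such extension. It depends on unit edge
lengths, which ensure that every vertex of $W(u,v)$ reaches $v$ by a shortest
path through $u$. It would be interesting to find other closure systems in
which the half-spaces through a suitable pair of points are closed under
majority.

We have not tried to optimize the running time in Thm.~\ref{thm:recognition},
and we do not know whether the closures of all triples are needed. A second
question concerns the metric. Bipartite $S_3$-graphs embed isometrically into
hypercubes. Do all unweighted $S_3$-graphs embed into $\ell_1$ with bounded
distortion? The median algebras $\cH(u,v)$ may be a useful starting point.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:intervals}]
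Suppose that $I(a,b)$ is not closed, with $d(a,b)$ as small as possible. Some
shortest path between two vertices of $I(a,b)$ leaves $I(a,b)$. So there are
$u,y\in I(a,b)$ and a neighbor $v$ of $u$ with $v\in I(u,y)\setminus I(a,b)$.
We have $u\notin\{a,b\}$, because $I(a,y)$ and $I(b,y)$ are subsets of
$I(a,b)$.

By minimality, $I(a,u)$ is closed. It is a subset of $I(a,b)$, so it avoids
$v$. The hypothesis gives $H\in\cH(u,v)$ with $a\in H$. As $v\in\cg(\{a,b\})$,
we have $b\notin H$. Lemma~\ref{lm:basic}(a) yields $d(b,v)\le d(b,u)$.
Symmetrically, $d(a,v)\le d(a,u)$. Hence $v\in I(a,b)$, a contradiction.

Now let $uv$ be any edge and $x\in D(uv)$. Then $v\notin I(u,x)=\cg(\{u,x\})$,
so some member of $\cH(u,v)$ contains $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S2}]
By Lemma~\ref{lm:basic}(a), a half-space that cuts an edge of a shortest path
separates the ends of the path. So $S_2$ holds if and only if every edge is cut
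by some half-space. In particular, the problem is in NP.

Take a 3-CNF formula in which each clause has three distinct variables. Form a
clique $K$ on two vertices $u,v$, all literals, and one vertex $c$ for each
clause. Consider the triples
\[
(x,u,\bar x),\ (x,v,\bar x)\qquad\text{and}\qquad
(\ell_1,c,\ell_2),\ (c,u,\ell_3)
\]
for all variables $x$ and all clauses $c=\ell_1\vee\ell_2\vee\ell_3$. Call
$S\subseteq K$ \emph{admissible} if the middle entry of each triple lies on the
same side of $(S,K\setminus S)$ as at least one of its outer entries. If an
admissible set contains $u$ but not $v$, then its literals form a satisfying
assignment. Conversely, a satisfying assignment gives such a set: take $u$, the
true literals, and the clauses in which $\ell_1$ or $\ell_2$ is true.

For each triple $(p,q,y)$, attach a new path $p'q'y'$ to $K$ by the edges
$pp'$, $qq'$, $yy'$. Let $\pi$ fix $K$ and send each new vertex to its neighbor
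in $K$. The two ends of an attached path have that path as their only shortest
path. For any other pair $s,t$, all shortest paths have length at most three
and stay in $\pi^{-1}(\{\pi(s),\pi(t)\})$. Hence $\pi^{-1}(S)$ is a half-space
exactly when $S$ is admissible. Moreover, $\pi(s)\in I(s,w)$ for every vertex
$s$ and every $w\in K$. So each half-space that splits $K$ has the form
$\pi^{-1}(S)$. It follows that the edge $uv$ is cut by a half-space if and only
if the formula is satisfiable.

All other edges are cut in any case. Each attached path is a half-space, and it
cuts the three edges joining it to $K$. The sets $\{\ell\}$, for a literal
$\ell$, and $\{c,\ell_1\}$, for a clause $c$, are admissible. Their preimages
under $\pi$ cut all remaining edges other than $uv$. So the graph satisfies
$S_2$ if and only if the formula is satisfiable.
\end{proof}

\end{document}
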